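# The Value of δ in Locally Private Data Collection with a Bounded Message Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy (LDP) lets an untrusted aggregator compute statistics from randomized reports. Wang, Zhao, Yang and Ren designed discrete mechanisms for the relaxed notion of $(\epsilon,\delta)$-LDP, checking the privacy inequality one output at a time. We ask how far their errors can be lowered when each user sends one of $g$ messages, with public randomness and with privacy for every public seed.

For frequency estimation, we find the exact leading constant of the minimax squared error as the number of users and then the domain size grow, provided that $g\le e^\epsilon+1$, or $e^\epsilon$ is an integer, or $\delta\ge e^{-\epsilon}/4$. For all other parameters we find it within a factor $25/24$. To our knowledge, the constant was previously known only for $g=2$. For mean estimation on $[-1,1]^d$, we find the minimax squared error up to universal constants for all parameters.

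The output-by-output condition is weaker than $(\epsilon,\delta)$-LDP, and we treat both. They give the same frequency constant in the three regimes above, but their mean estimation errors can differ by a factor of order $g/\min\{d,\ln g\}$.

## 1. Introduction

Services that collect data from personal devices need accurate statistics, but cannot always be trusted with individual records. Under local differential privacy [2, 3], each user randomizes her record before sending it. Bandwidth is also limited, so many practical mechanisms draw their reports from a small alphabet.

Wang, Zhao, Yang and Ren [1] studied such mechanisms under $(\epsilon,\delta)$-LDP. For $d$ numeric attributes, their Mechanism-1 has $2^d$ outputs and, for small parameters, variance of order $d/(\epsilon+2^d\delta)^2$. For a categorical attribute held by $N$ users, their local hashing protocol has $g$ outputs and estimates the count of a rare value with variance

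$$
\frac{N(e^\epsilon+g-1)^2}{(g-1)(e^\epsilon+g\delta-1)^2}. \tag{1}
$$

They give no lower bounds, which leaves two questions. The first is whether the same messages could be used better. The second comes from Lemma 1 of [1], which asserts that it suffices to check privacy on single outputs. That lemma is false, so one should ask how much accuracy is owed to the weaker *pointwise* condition.

Our contributions are as follows.

- First, we bound the $\chi^2$-information of every private mechanism with $g$ outputs. The bound is governed by
$$
H^*=\max_{t\in\{1,\dots,g\}}\left[(t-1)\Big(\frac{e^\epsilon+t\delta-1}{e^\epsilon+t-1}\Big)^2+(g-t)\delta\right]. \tag{2}
$$
For many users and a large domain, (1) can be lowered to $N/H^*$ on average over the values. It can be lowered no further if $g\le e^\epsilon+1$, or $e^\epsilon$ is an integer, or $\delta\ge e^{-\epsilon}/4$. In all other cases at most a factor $25/24$ remains. This holds under both privacy conditions (Theorems 3 and 4).

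- Second, we give the mechanism behind (2). It runs local hashing on $t$ messages and uses each remaining message to disclose one marked value with probability $\delta$. The protocol of [1] corresponds to $t=g$. For $g\le e^\epsilon+1$ we determine exactly when that choice is optimal on large domains.

- Third, we determine the error of mean estimation up to universal constants under each condition (Theorem 1). Take $g=2^d$, $\epsilon\le1$, $2^d\delta\le1$ and many users. The denominator $(\epsilon+2^d\delta)^2$ improves to $\epsilon^2+2^d\delta$ under the pointwise condition, and no further. Under $(\epsilon,\delta)$-LDP, the best denominator is $\epsilon^2+d\delta$.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat numeric and categorical attributes and can be read independently. Section 6 concludes.

## 2. Related Work

Under pure LDP, frequency estimation is well understood. Wang, Blocki, Li and Jha [4] introduced optimized local hashing. Ye and Barg [5] found the exact asymptotic error with unrestricted messages, and Pan [6] studied strict optimality for finite samples. Chen, Kairouz and Özgür [7] found the order of the error under a bit budget. Nam, Park and Lee [8] used shared randomness to shorten the messages of exactly optimal schemes.

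For approximate LDP, Bun, Nelson and Stemmer [11] and Duchi and Rogers [12] showed that a sufficiently small $\delta$ gives essentially no advantage. Kairouz, Oh and Viswanath [10] proved that, for binary inputs, it is optimal to disclose the input with probability $\delta$ and otherwise use randomized response. We borrow this idea of disclosure.

The closest work is by Nam, Tan and Lee [9]. They determined the exact asymptotic error of distribution estimation under $(\epsilon,\delta)$-LDP for $g=2$. Their result holds for every domain size and needs no public randomness. Their optimal channel is either binary randomized response or a flag on one value, and their proof lists the extreme points of the set of two-output channels. Our mechanism combines these two kinds of channel. Our converse works for every $g$ and needs no description of the extreme points.

We pass from information bounds to error bounds by the Fisher information method of Barnes, Han and Özgür [13] and Barnes, Chen and Özgür [14].

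## 3. Preliminaries

Throughout, $\epsilon>0$, $0<\delta<1$ and $g\ge2$. We write
$$E=e^\epsilon,\qquad \gamma=e^\epsilon-1,\qquad [n]=\{1,\dots,n\},$$
and read $0/0$ as $0$.

### 3.1 Local Differential Privacy

A channel $Q$ with outputs in $[g]$ is described by the functions $Q_y(x)=\mathbb P[\mathcal M(x)=y]$.

**Definition 1.** $Q$ satisfies *$(\epsilon,\delta)$-LDP* if
$$\sum_{y\in\mathcal Y}Q_y(x)\le E\sum_{y\in\mathcal Y}Q_y(x')+\delta$$
for all inputs $x,x'$ and all $\mathcal Y\subseteq[g]$. It is *pointwise $(\epsilon,\delta)$-private* if this holds whenever $|\mathcal Y|=1$.

The two conditions agree for $g=2$, but not in general. The proof of Lemma 1 in [1] replaces $|\mathcal Y|\delta$ by $\delta$ in its last line. For odd $d$, Mechanism-1 of [1] needs slack $2^{d-1}\delta$ on the set $T^+(v)$ defined there, for opposite vertices $v$ and $-v$. Mechanism-2 and local hashing in [1] do satisfy $(\epsilon,\delta)$-LDP.

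### 3.2 Protocols and Errors

The records of $N$ users are drawn independently from an unknown distribution. Each user speaks once, through a channel with outputs in $[g]$. The channel may depend on public randomness and on earlier messages, and it must satisfy the chosen privacy condition for every value of these. Our own mechanisms do not use earlier messages.

We study two minimax errors. In each, the infimum is over protocols and estimators, and the supremum is over distributions.

1. For records in $[-1,1]^d$ with mean $\theta$,
$$R^{\rm num}_N=\inf\sup\ \tfrac1d\,\mathbb E\|\hat\theta-\theta\|_2^2 .$$
2. For records in $[k]^d$ with marginal distributions $p_1,\dots,p_d$,
$$R^{\rm cat}_N=\inf\sup\ \tfrac1d\sum_{j=1}^d\mathbb E\|\hat p_j-p_j\|_2^2 .$$

### 3.3 An Existing Tool for Lower Bounds

**Lemma 1 (van Trees inequality [15, 13]).** Let $\theta$ range over a cube of side $2\rho$ in $\mathbb R^D$. Let $P_\theta$ be a smooth family of distributions with full support on a finite set, and put $\mu_y(\theta)=\mathbb E_\theta Q_y(X)$. Suppose that
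$$T(Q,\theta):=\sum_y\frac{\|\nabla\mu_y(\theta)\|^2}{\mu_y(\theta)}\le T_0$$
for every $\theta$ and every permitted channel $Q$. Then every protocol satisfies
$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge \frac{D^2}{NT_0+\pi^2D/\rho^2}.$$

This is the usual inequality with a product $\cos^2$ prior, applied for each value of the public randomness. By the chain rule, the Fisher information of the transcript has trace at most $NT_0$.

## 4. Mean Estimation for Numeric Attributes with $g$ Messages

Put $\Lambda=\delta$ under $(\epsilon,\delta)$-LDP, and $\Lambda=\min\{1,g\delta\}$ under the pointwise condition. Define
$$
I_0=\min\{\epsilon^2,\epsilon,\ln g,d\},\qquad I_1=\Lambda\min\{d,\ \ln(1+g\delta/\Lambda)\}.
$$

### 4.1 Mechanisms for Multiple Numeric Attributes

As in [1, 3], the user first rounds $x$ to a random $v\in\{-1,1\}^d$ with $\mathbb Ev=x$. As in [1, 18], only $\ell$ coordinates are used. Here they form a public, uniformly random ordered list of distinct coordinates.

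- **Mechanism A.** Send the $\ell$ signs, each through randomized response with budget $\epsilon/\ell$.
- **Mechanism B.** A uniform sign is public. If the first sampled sign equals it, send the other $\ell-1$ signs with probability $\delta$. In all other cases send $\bot$.
- **Mechanism C.** With probability $\lambda$, send the $\ell$ signs together with a private uniform label from $[n]$. Otherwise send $\bot$.

**Lemma 2.** Under either privacy condition, there is a permitted mechanism with at most $g$ messages and an unbiased estimate of $x$ whose coordinates have second moment $O(d/(I_0+I_1))$.

**Proof.** It suffices to attain $O(d/I_0)$ and $O(d/I_1)$ separately. In each mechanism, the aggregator rescales the signs it receives to remove the bias, and estimates all other coordinates by zero.

Mechanism A is $\epsilon$-LDP. Take $\ell=\max\{1,\lfloor\min\{\epsilon,\log_2g,d\}\rfloor\}$. It uses $2^\ell\le g$ messages, and its second moment is $(d/\ell)\coth^2(\epsilon/2\ell)=O(d/I_0)$.

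Mechanism B is $(0,\delta)$-LDP, since it sends $\bot$ with probability at least $1-\delta$. Take $\ell=\min\{d,\lfloor\log_2g\rfloor\}$. It uses $2^{\ell-1}+1\le g$ messages. Whatever $v$ is, the aggregator learns all $\ell$ signs with probability $\delta/2$. The second moment is therefore $2d/(\ell\delta)$, which is $O(d/I_1)$ when $\Lambda=\delta$.

Mechanism C is pointwise $(0,\delta)$-private if $\lambda\le n\delta$, and its second moment is $d/(\ell\lambda)$. Under the pointwise condition there are three cases.

- If $g\delta\ge4$, take $\lambda=1$, $n=\lceil1/\delta\rceil$ and $\ell=\min\{d,\lfloor\log_2(g\delta/2)\rfloor\}$. This uses $2^\ell n\le g$ messages, and $I_1=O(\ell)$.
- If $g\delta<4$ and $g\ge3$, take $\ell=1$, $n=\lfloor(g-1)/2\rfloor$ and $\lambda=\min\{1,n\delta\}$. This uses $2n+1\le g$ messages. Here $\lambda\ge\Lambda/4$ and $I_1\le\Lambda\ln5$.
- If $g=2$, then $I_1=O(\delta)$ and Mechanism B suffices. ∎

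### 4.2 Matching Lower Bounds

**Theorem 1.** Under either privacy condition, for all $N,d,g,\epsilon,\delta$ and with universal implied constants,
$$R_N^{\rm num}=\Theta\!\left(\min\Big\{1,\ \frac{d}{N(I_0+I_1)}\Big\}\right).$$

**Proof.** The upper bound follows from Lemma 2 by averaging, or from the estimate $0$.

For the lower bound, let $X\in\{-1,1\}^d$ have independent coordinates and mean $\theta\in[-\frac12,\frac12]^d$. The score $S$ has coordinates $S_j=(X_j-\theta_j)/(1-\theta_j^2)$, and $\nabla\mu_y=\mathbb E[SQ_y]$. For a function $0\le f\le M$ with mean $a>0$,
$$
\|\mathbb E[Sf]\|^2\le\min\Big\{\tfrac43\operatorname{Var}f,\ \ 4da^2,\ \ 4a^2\ln\frac Ma\Big\}. \tag{3}
$$
The first bound is Bessel's inequality, and the second uses $|S_j|\le2$. The third is the standard level-one bound. Indeed, for a unit vector $w$, Hoeffding's lemma gives $\mathbb Ee^{s\langle w,S\rangle}\le e^{s^2}$. Put $b=\mathbb E[\langle w,S\rangle f]/a$. Jensen's inequality under the density $f/a$ gives $e^{sb}\le(M/a)e^{s^2}$, and we take $s=b/2$.

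Write $T=T(Q,\theta)$. Applying (3) to each $Q_y$ with $M=1$ gives
$$T\le4\min\{d,\ln g\}. \tag{4}$$

Next define
$$h_y=(Q_y-E\mu_y)_+,\qquad l_y=(\mu_y-EQ_y)_+,\qquad f_y=Q_y-h_y .$$
Averaging the privacy inequality over one of its two inputs shows that $h_y,l_y\le\delta$. It also shows that $\sum_yh_y\le\Lambda$ and $\sum_yl_y\le\Lambda$ at every input. Under $(\epsilon,\delta)$-LDP, apply the inequality to the set of positive terms. Under the pointwise condition, each sum is at most $g\delta$ and at most $1$.

We have $T\le2T_f+2T_h$, where
$$T_f=\sum_y\frac{\|\mathbb E[Sf_y]\|^2}{\mu_y},\qquad T_h=\sum_y\frac{\|\mathbb E[Sh_y]\|^2}{\mu_y}.$$
Let $a_y=\mathbb Eh_y\le\mu_y$ and $A=\sum_ya_y\le\Lambda$. By (3) and concavity,
$$T_h\le4\min\Big\{dA,\ \sum_ya_y\ln\frac{\delta}{a_y}\Big\}\le4\min\Big\{dA,\ A\ln\Big(1+\frac{g\delta}A\Big)\Big\}\le4I_1 .$$
The last step holds because both expressions increase with $A$.

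If $\epsilon\ge1$, apply the third bound in (3) with $M=E\mu_y$. Since $\mathbb Ef_y\le\mu_y$, it gives $T_f\le4(\epsilon+1)\le8\epsilon$.

If $\epsilon<1$, note that $|f_y-\mu_y|\le\gamma\mu_y+l_y$ and $l_y\le\mu_y$. The first bound in (3) gives $T_f\le\frac83(\gamma^2+\Lambda)$. Here $\gamma\le2\epsilon$ and $\Lambda\le I_1/\ln2$.

Together with (4), these bounds give $T=O(I_0+I_1)$. Lemma 1 with $D=d$ and $\rho=\frac12$ completes the proof. ∎

Under the pointwise condition and at high privacy, we can also locate the constant.

**Theorem 2.** Let $\epsilon\le\ln3$ and $g\delta\le2$. Put $\tau=\tanh^2(\epsilon/2)$ and $\lambda=(\lfloor g/2\rfloor-1)\delta$. Under the pointwise condition,
$$\frac d{\tau+g\delta/2}\le\liminf_{N\to\infty}NR_N^{\rm num}\le\sup_NNR^{\rm num}_N\le\frac d{\tau+\lambda(1-\tau)} .$$
The ratio of the outer terms tends to $1$ if $g\to\infty$ and $\min\{\epsilon,g\delta\}\to0$.

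**Proof.** For the upper bound, run Mechanism C with $\ell=1$ and $n=\lfloor g/2\rfloor-1$. In place of $\bot$, send the $\epsilon$-randomized response $z$ to the sampled sign $v_j$. This uses $2n+2\le g$ messages. Put $I=\lambda+(1-\lambda)\tau$, and estimate the sampled coordinate by $dv_j/I$ or by $d\sqrt\tau z/I$, according to the message received. Since $\mathbb E[z\mid v_j]=\sqrt\tau v_j$, this estimate is unbiased, with second moment $d/I$.

For the lower bound, keep the family used in Theorem 1 and write $\Gamma_\theta(f)=\|\mathbb E_\theta[Sf]\|^2/\mathbb E_\theta f$. By the Cauchy–Schwarz inequality, $\Gamma_\theta$ is subadditive on nonnegative functions.

First let $\theta=0$, so that $S=X$. If $0\le\xi\le1$ has mean $a$, Bessel's inequality for the odd part of $\xi$ gives the known bound (cf. [17])
$$\|\mathbb E[X\xi]\|^2\le\tfrac14\mathbb E(\xi(X)-\xi(-X))^2\le\min\{a/2,\ 1/4\}.$$
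Let $m=\min_xQ_y(x)$, and split $Q_y=f+h$ with $f=\min\{Q_y,Em\}$. Then $0\le h\le\delta$, so $\Gamma_0(h)\le\delta/2$. Also $f=m(1+\gamma\xi)$ for some $0\le\xi\le1$. If $\xi$ has mean $a$, then
$$\Gamma_0(f)\le\frac{\gamma^2\min\{a/2,1/4\}}{(1+\gamma a)^2}\,\mathbb Ef\le\tau\,\mathbb Ef,$$
because for $\gamma\le2$ the fraction is largest at $a=\frac12$. Summing over $y$ gives $T(Q,0)\le\tau+g\delta/2$.

The function $\Gamma_\theta(f)$ is homogeneous of degree one in $f$. It is continuous on the compact set $[-\frac12,\frac12]^d\times\{f\ge0:\mathbb E_0f=1\}$. Hence $T(Q,\theta)\to T(Q,0)$ as $\theta\to0$, uniformly in $Q$. Apply Lemma 1, let $N\to\infty$, and then let $\rho\to0$. ∎

### 4.3 Comparison with Related Work

Let $g=2^d$, $\epsilon\le1$ and $2^d\delta\le1$, and let $N$ be large. The table gives the order of $N$ times the squared error per coordinate.

| Privacy condition | Mechanism of [1] | Optimum |
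|---|---|---|
| Pointwise | $d/(\epsilon+2^d\delta)^2$ (Mechanism-1) | $d/(\epsilon^2+2^d\delta)$ |
| $(\epsilon,\delta)$-LDP | $d/(\epsilon+\delta)^2$ (Mechanism-2) | $d/(\epsilon^2+d\delta)$ |

The lower bound in the second row holds for every finite $g$. So when $2^d\delta\gg\epsilon+\sqrt{d\delta}$, no $(\epsilon,\delta)$-LDP protocol in our model reaches the accuracy of Mechanism-1.

## 5. Frequency Estimation for Categorical Attributes with $g$ Messages

For a channel $Q$ on a finite set and an input $X\sim P$, put $\mu_y=\mathbb EQ_y(X)$ and
$$\chi^2(Q;P)=\sum_y\frac{\operatorname{Var}Q_y(X)}{\mu_y}.$$
For real $t\ge1$, define
$$L_t=\frac{\gamma+t\delta}{\gamma+t},\qquad F_\delta(t)=(1-\delta)(t-1)\frac{\gamma^2-\delta t^2}{(\gamma+t)^2},$$
$$H(t)=(t-1)L_t^2+(g-t)\delta=(g-1)\delta+F_\delta(t). \tag{5}$$
Thus $H^*=\max_{t\in[g]}H(t)$, and the variance (1) equals $N/H(g)$.

Let $r=\lfloor E\rfloor+1$. Let $\mathcal T$ consist of the integers $1,\dots,g$ together with all real $t$ satisfying $r\le t\le g$. Put
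$$\overline H=\max_{t\in\mathcal T}H(t).$$
We show that $H^*$ is attainable on large domains, that $\overline H$ cannot be exceeded, and that the two are equal or close.

### 5.1 Local Hashing with Marked Values

Let $g<k$, and let $t\in[g]$ maximize $H$. Divide $[k]$ into $t$ *buckets* of size $\lfloor(k-g+t)/t\rfloor$, a list of $g-t$ *marked* values, and fewer than $t$ *leftover* values.

**Algorithm 1** (input $x\in[k]$, output in $[g]$).

1. With probability $1-\delta$, proceed as follows.
   - If $x$ lies in bucket $h$, output $h$ with probability $E/(\gamma+t)$, and each other element of $[t]$ with probability $1/(\gamma+t)$.
   - If $x$ lies in no bucket, output a uniform element of $[t]$.
2. With probability $\delta$, proceed as follows.
   - If $x$ lies in bucket $h$, output $h$.
   - If $x$ is the $i$-th marked value, output $t+i$.
   - If $x$ is a leftover value, output a uniform element of $[t]$.

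Values in the buckets spend the slack $\delta$ on a more accurate hash, as in [1]. Marked values spend it on disclosure. On a large domain few values are marked, so the two gains add.

**Lemma 3.** Algorithm 1 satisfies $(\epsilon,\delta)$-LDP. For uniform $X$, it has $\chi^2\ge(1-\eta)H^*$, where
$$\eta=\frac{\min\{g,\ 5E/\delta\}}{k}.$$
If $t=g$ and $g$ divides $k$, then $\chi^2=H^*$.

**Proof.** In step 1, every element of $[t]$ has probability between $1/(\gamma+t)$ and $E/(\gamma+t)$, so this step is $\epsilon$-LDP. Step 2 has probability $\delta$. This proves privacy.

Fix $y\le t$. By symmetry, $\mu_y\le1/t$. On the buckets, $Q_y$ takes two values that differ by $L_t$, and it takes the larger one on a fraction $1/t$ of them. Fewer than $g$ values lie outside the buckets, so
$$\operatorname{Var}Q_y\ge\Big(1-\frac gk\Big)L_t^2\,\frac{t-1}{t^2}.$$
Each output $y>t$ contributes exactly $\delta(1-1/k)$. Therefore
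$$\chi^2\ge\Big(1-\frac gk\Big)(t-1)L_t^2+\Big(1-\frac1k\Big)(g-t)\delta\ge\Big(1-\frac gk\Big)H^* .$$

By (9) below, $H$ decreases beyond $E+1$, so $t-1\le\lceil E\rceil\le2E$. Also $L_t\le1$ and $H^*\ge H(1)\ge g\delta/2$. Hence $H^*-\chi^2\le(2Eg+H^*)/k\le5EH^*/(\delta k)$.

If $t=g$ divides $k$, all values lie in buckets, and $\chi^2=(g-1)L_g^2=H^*$. ∎

### 5.2 An Information Bound for All Mechanisms

**Theorem 3.** Every pointwise $(\epsilon,\delta)$-private channel $Q$ from a finite set to $[g]$ satisfies $\chi^2(Q;P)\le\overline H$ for every input distribution $P$.

**Proof.** Put $m_y=\min_xQ_y(x)$, $\sigma=\sum_ym_y$ and $L=1-\sigma$. Privacy and the identity $\sum_yQ_y=1$ give
$$m_y\le Q_y(x)\le\min\{Em_y+\delta,\ m_y+L\}.$$
We use the Bhatia–Davis inequality [16]: a variable in $[m,M]$ with mean $\mu$ has variance at most $(M-\mu)(\mu-m)$.

If $L\le\delta$, this inequality gives
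$$\chi^2\le\sum_y(m_y+L-\mu_y)=(g-1)L\le H(1).$$
Assume from now on that $L>\delta$, and put $q=(L-\delta)/\gamma$. Then $Eq+\delta=q+L$.

*Step 1: we may assume that every $m_y\le q$.* Let $\Delta_y=(m_y-q)_+$ and $\Delta=\sum_y\Delta_y$. Then $\Delta\le\sigma<1-\delta$. Define
$$Q'_y=\frac{Q_y-\Delta_y}{1-\Delta},\qquad\delta'=\frac\delta{1-\Delta}<1 .$$
If $\Delta_y>0$, then $q\le Q_y-\Delta_y\le q+L=Eq+\delta$. So $Q'$ is a pointwise $(\epsilon,\delta')$-private channel. Its parameters are $L'=L/(1-\Delta)$ and $q'=q/(1-\Delta)$, and all its minima are at most $q'$.

Subtracting $\Delta_y$ keeps the variance and can only lower the mean, so $\chi^2(Q;P)\le(1-\Delta)\chi^2(Q';P)$. If the theorem holds for $Q'$, then
$$\chi^2(Q;P)\le(g-1)\delta+(1-\Delta)\max_{\mathcal T}F_{\delta'}\le\overline H .$$
The last step holds because $F_\delta(1)=F_{\delta'}(1)=0$ and the positive part of $F_\delta(t)$ is nonincreasing in $\delta$.

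*Step 2: a bound in terms of the minima.* Let
$$u(m)=\sqrt{m(Em+\delta)} .$$
This function is increasing and concave, with $u(0)=0$. The Bhatia–Davis inequality with $M=Em_y+\delta$ bounds the $y$-th term of $\chi^2$ by $(E+1)m_y+\delta-\mu_y-u(m_y)^2/\mu_y$. Since $\sum_y\mu_y=1$, the Cauchy–Schwarz inequality gives
$$
\chi^2\le(E+1)\sigma+g\delta-1-\Big(\sum_yu(m_y)\Big)^2. \tag{6}
$$

Suppose that $\sigma\le q$, which means $E\sigma\le1-\delta$. Since $\sum_yu(m_y)\ge u(\sigma)$, we obtain
$$\chi^2\le(g-1)\delta-(1-\sigma)(1-\delta-E\sigma)\le H(1).$$

Otherwise write $\sigma=jq+z$, with an integer $j\ge1$ and $0<z\le q$. Since $\sigma\le gq$, we have $j+1\le g$. On the polytope $\{m\in[0,q]^g:\sum_ym_y=\sigma\}$, the concave function $\sum_yu(m_y)$ is smallest at a vertex. Hence
$$\sum_yu(m_y)\ge ju(q)+u(z). \tag{7}$$

We record one identity. For real $t\ge1$, put $q_t=(1-\delta)/(\gamma+t)$ and $p_t=Eq_t+\delta$. Then $tq_t=1-L_t$ and $tp_t=1+(t-1)L_t$, so
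$$
(E+1)tq_t+g\delta-1-t^2u(q_t)^2=(g-t)\delta+(tp_t-1)(1-tq_t)=H(t). \tag{8}
$$

*Step 3: the case $j\ge r$.* Put $t=\sigma/q$. Then $r\le t\le g$, and $\gamma q=1-\delta-\sigma$ gives $q=q_t$. Concavity gives $u(z)\ge(z/q)u(q)$, so the right side of (7) is at least $tu(q_t)$. By (6) and (8), $\chi^2\le H(t)\le\overline H$.

*Step 4: the case $1\le j\le\lfloor E\rfloor$.* Put $\omega=1/(\gamma+j)$. The relation $\gamma q=1-\delta-\sigma$ now reads $q=\omega(1-\delta-z)$. We regard $q$ as this function of $z$. The condition $z\le q$ is then equivalent to $z\le q_{j+1}$. By (6) and (7), $\chi^2\le\Phi(z)$, where
$$\Phi(z)=(E+1)(jq+z)+g\delta-1-\big(ju(q)+u(z)\big)^2,\qquad0\le z\le q_{j+1}.$$
By (8), $\Phi(0)=H(j)$ and $\Phi(q_{j+1})=H(j+1)$. It remains to show that $\Phi$ is largest at an endpoint. The function need not be convex, so we use its third derivative.

Apart from the term $-2j\,u(z)u(q)$, the function $\Phi$ is a quadratic polynomial in $z$. Direct differentiation gives
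$$u''=-\frac{\delta^2}{4u^3},\qquad u'''=\frac{3\delta^2u'}{4u^4}.$$
Since $dq/dz=-\omega$, Leibniz's rule yields, for $z>0$,
$$\frac{d^3}{dz^3}\big[u(z)u(q)\big]=\frac{3\delta^2}4\Big(u'(z)u(q)+\omega\,u(z)u'(q)\Big)\Big(\frac1{u(z)^4}-\frac{\omega^2}{u(q)^4}\Big).$$
This is nonnegative, because $z\le q$ and $\omega<1$. Hence $\Phi'$ is concave on $(0,q_{j+1}]$.

At the right endpoint we have $z=q=q_t$ with $t=j+1$. There
$$\Phi'=(1-j\omega)\big(E+1-Etq_t-tp_t\big)=(1-j\omega)\,L_t\,(E-j)\ge0 .$$
By concavity, the set on which $\Phi'\ge0$ is an interval ending at $q_{j+1}$. So $\Phi$ first decreases and then increases, with either part possibly empty. Therefore $\chi^2\le\max\{H(j),H(j+1)\}\le\overline H$. ∎

**Lemma 4.**

(a) $\overline H=H^*$ if $g\le E+1$, or $E$ is an integer, or $\delta\ge\min\{1,\gamma^3\}/(4E)$.

(b) For all parameters,
$$H^*\ge\Big(1-\frac1{(4\lfloor E\rfloor+1)^2}\Big)\overline H\ge\frac{24}{25}\,\overline H .$$

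**Proof.** Differentiating (5) gives
$$
H'(t)=(1-\delta)\,\frac{\gamma^2(E+1-t)-\delta\big(t^3+\gamma t(3t-2)\big)}{(\gamma+t)^3}. \tag{9}
$$
The numerator is strictly decreasing for $t\ge1$. So $H$ is unimodal, and it decreases beyond $E+1$.

(a) If $g\le E+1$, then $g\le r$ and $\mathcal T=[g]$. In the other two cases it suffices to show that $H'(r)\le0$. This is clear if $E$ is an integer, since then $r=E+1$.

For the last case, note that $E+1-r\le\min\{1,\gamma\}$, and let $K=r^3+\gamma r(3r-2)$. If $\gamma\ge1$, then $r>E$ gives $K\ge4\gamma^2E$, so $\delta K\ge\gamma^2$. If $\gamma<1$, then $r=2$ and $K=8E$, so $\delta K\ge\gamma^3$. In both situations $H'(r)\le0$.

(b) Suppose that $\overline H>H^*$, and put $n=\lfloor E\rfloor$. The maximum over $\mathcal T$ is then attained at a non-integer stationary point $s+1$. By (9), $n<s\le E<n+1$. Also $n+1\le g-1$.

Let $F^*=F_\delta(s+1)\ge0$. As a function of $j$, the expression $(E+j)^2\big(F^*-F_\delta(j+1)\big)$ is a cubic polynomial. It has leading coefficient $\delta(1-\delta)$, constant term $F^*E^2$, and a double root at $s$. It therefore equals
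$$(j-s)^2\big(\delta(1-\delta)j+F^*E^2/s^2\big).$$
Since $E\ge s$ and $\overline H=F^*+(g-1)\delta$, it follows for $0\le j\le g-1$ that
$$\overline H-H(j+1)\le\Big(\frac{E(j-s)}{s(E+j)}\Big)^2\,\overline H .$$

Let $\alpha$ be the smaller value of $E|j-s|/(s(E+j))$ over $j\in\{n,n+1\}$. Then
$$\alpha(E+n)\le E\Big(1-\frac ns\Big),\qquad\alpha(E+n+1)\le E\Big(\frac{n+1}s-1\Big).$$
Adding these with weights $n+1$ and $n$ gives $\alpha\big((2n+1)E+2n(n+1)\big)\le E$. Since $E\le n+1$, we conclude that $\alpha\le1/(4n+1)$. ∎

**Remark 1.** Some restriction in (a) is necessary. Let $E=3/2$ and $g=5$. On $\mathbb Z_5$, put $Q_y(x)=1/4$ for $y\in\{x,x+1\}$ and $Q_y(x)=1/6$ otherwise. This cyclic channel, of the kind used in [8], is $\epsilon$-LDP and has $\chi^2=1/24$ for uniform input. In contrast, $H^*\to2/49<1/24$ as $\delta\to0$.

### 5.3 The Optimal Error

**Theorem 4.** Let $d\ge1$ and $2\le g<k$, and let $\eta$ be as in Lemma 3. Under either privacy condition,
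$$
\frac{d(k-1)^2}{k\,\overline H}\le\liminf_{N\to\infty}NR^{\rm cat}_N\le\sup_NNR^{\rm cat}_N\le\frac{d(k-1)^2}{k(1-\eta)H^*}.
$$
Now fix $g,\epsilon,\delta$, divide by $dk$, and let $k\to\infty$.

1. Under any condition of Lemma 4(a), both outer terms tend to $1/H^*$.
2. For all parameters, their limits differ by a factor of at most $25/24$.

Moreover, suppose that $g\le E+1$, $H(g)\ge H(g-1)$ and $g$ divides $k$. Then, for this finite $k$,
$$\lim_{N\to\infty}NR_N^{\rm cat}=\frac{d(k-1)^2}{k\,H(g)} .$$

**Proof.** For the upper bound, give each user a public uniform attribute $J\in[d]$ and a public uniform permutation $\Pi$ of $[k]$. Such permutations are a standard symmetrization device; see [6]. The user applies Algorithm 1 to $\Pi(x_J)$ and sends the output $Y$.

Let $\mu_y$ and $\chi^2$ refer to this algorithm with uniform input. The aggregator forms the vector
$$W(v)=\frac{Q_Y(\Pi(v))}{\mu_Y}-1,\qquad v\in[k].$$
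Condition on $x$ and $J$. Since $\Pi(x_J)$ is uniform, $\mathbb EW(x_J)=\chi^2$ and $\mathbb E\|W\|^2=k\chi^2$. The entries of $W$ sum to zero, so by symmetry $\mathbb EW(v)=-\chi^2/(k-1)$ for $v\ne x_J$. Hence
$$Z_j=\frac1k\mathbf 1+d\cdot\mathbb 1[J=j]\cdot\frac{k-1}{k\chi^2}\,W$$
is an unbiased estimate of the indicator vector of $x_j$, and so of $p_j$. Its total variance is at most
$$\mathbb E\Big\|Z_j-\frac1k\mathbf 1\Big\|^2=\frac{d(k-1)^2}{k\chi^2}.$$
Average over the users and apply Lemma 3.

For the lower bound, fix $\zeta\in(0,1)$ and consider product distributions $P=p_1\otimes\dots\otimes p_d$. Use orthonormal coordinates on the affine space of $(p_1,\dots,p_d)$, which has dimension $D=d(k-1)$. Choose a small cube around the uniform distribution on which every $p_j(v)\ge(1-\zeta)/k$.

The gradient of $\mu_y$ with respect to $p_j$ is the projection of $v\mapsto\mathbb E[Q_y\mid X_j=v]$ onto the vectors with sum zero. Its squared norm is at most
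$$\sum_v\big(\mathbb E[Q_y\mid X_j=v]-\mu_y\big)^2\le\frac k{1-\zeta}\operatorname{Var}\mathbb E[Q_y\mid X_j].$$
The attributes are independent, so the centered functions of different attributes are orthogonal. Hence $\sum_j\operatorname{Var}\mathbb E[Q_y\mid X_j]\le\operatorname{Var}Q_y$. By Theorem 3, Lemma 1 applies with $T_0=k\overline H/(1-\zeta)$. Divide its bound by $d$, let $N\to\infty$, and then let $\zeta\to0$.

Statements 1 and 2 follow from Lemma 4. In the last statement, unimodality and Lemma 4(a) give $\overline H=H^*=H(g)$. Lemma 3 then gives $\chi^2=H(g)$ exactly. ∎

### 5.4 Comparison with Related Work

Let $g\le E+1$. By Theorem 4 and unimodality, the local hashing protocol of [1] with range $g$ is optimal on large domains if and only if $H(g)\ge H(g-1)$. For $g=2$ this condition is $(e^\epsilon-1)^2\ge4\delta$. It agrees with the large-domain limit of the threshold in [9].

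In Algorithm 1 the hash range never exceeds $\lceil E+1\rceil$, and each further message adds $\delta$ to $H^*$. Enlarging the hash range instead adds only about $\delta^2$ per message in the long run. Thus $H^*/H(g)\to1/\delta$ as $g\to\infty$.

The table evaluates the limiting value of $NR_N^{\rm cat}/(dk)$ for $\epsilon=\ln3$ and $\delta=10^{-4}$, where Theorem 4 is exact for every $g$. It also gives the corresponding value for local hashing.

| Bits per user | 1 | 2 | 8 | 16 |
|---|---|---|---|---|
| Best local hashing with range at most $g$ | 3.999 | 2.999 | 2.999 | 2.999 |
| Optimum over all protocols | 3.999 | 2.999 | 2.788 | 0.145 |

## 6. Conclusion

We have measured how far the mechanisms of [1] can be improved when each user sends one of $g$ messages. For frequencies on large domains, local hashing with marked values is asymptotically optimal under the conditions of Lemma 4(a), and within a factor $25/24$ otherwise. For means, the optimal error is determined up to universal constants.

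Checking privacy on single outputs gains at most a factor $25/24$ in the first task. In the second it gains a factor of order $g/\min\{d,\ln g\}$ when $\epsilon^2\le\delta\le1/g$ and $N$ is large.

We have not determined the exact frequency constant when $g>e^\epsilon+1$, $e^\epsilon$ is not an integer, and $\delta$ is below the threshold of Lemma 4(a). Remark 1 shows that other mechanisms are sometimes needed there.
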